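\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\opn}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\sch}[2]{\lVert #1\rVert_{(#2)}}

\title{Cross-Cut Interactions of Monotone Games\\ Force Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value tensor of a cooperative game can be read as a state of $N$ qubits, and its R\'enyi entropies $S^{(\alpha)}$ across a cut $L|R$ measure how far a tensor train can compress it. Let $\gamma$ be the share of the variance carried by interactions that cross the cut. Katar bounded $S^{(\alpha)}$ from above in terms of $\gamma$ for $\alpha>1$ and showed that $\gamma$ gives no lower bound. We ask whether interaction forces entanglement in monotone games. It does, once the standard deviation $s$ is compared with the range $\Delta$. The singular values of the cross-cut Fourier block of a monotone game satisfy $\sum_k\sigma_k^3\le208\,\Delta s_Ls_R$, where $s_L^2$ and $s_R^2$ are the variances explained by each side alone. With $\zeta=(1-\gamma)\Delta/s$ this gives $S^{(\alpha)}\ge c_\alpha\ln(1/(172\zeta))$, where $c_\alpha=2$ for $\alpha\le3/2$ and $c_\alpha=2\alpha/(3\alpha-3)$ for $\alpha\ge3/2$. One family of simple games attains these bounds at all orders, up to an additive constant. When $s$ is comparable to $\Delta$, the R\'enyi-2 entropy lies between $4/3$ and $2$ times $\ln(1/(1-\gamma))$ up to additive constants, and both coefficients are optimal. For such games the Banzhaf values determine the order of the entropy across a random cut. If the game is also simple, its nonnegative cut rank is exponential in a power of $1/(1-\gamma)$. No bound depends on $N$.
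\end{abstract}

\section{Introduction}\label{sec:intro}

A game on $N$ players assigns a value $v(S)$ to each of $2^N$ coalitions. These values form a tensor of format $2\times\dots\times2$, and a tensor-train (TT) approximation of it~\cite{oseledets} makes Shapley values and interaction indices cheap to compute~\cite{ballester,heidari}. The bond dimension needed at a cut $L|R$ is governed by the singular values of the corresponding unfolding. In physical terms these are Schmidt coefficients, and their R\'enyi entropies $S^{(\alpha)}$ are entanglement entropies.

Katar~\cite{katar} compared these entropies with the share $\gamma$ of the variance that comes from Fourier coefficients with players on both sides. His Theorem~5 gives
\begin{equation}\label{eq:katar}
S^{(\alpha)}\le\ln2+\frac{\alpha}{\alpha-1}\ln\frac1{1-\gamma}\qquad(1<\alpha\le\infty).
\end{equation}
His Proposition~7 rules out a converse: large unanimity games have $\gamma\to1$ and $S^{(2)}\to0$. Parity is a second counterexample, with $\gamma=1$ and entropy zero.

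This paper asks whether a converse holds for monotone games, in which adding a player never lowers the value. Both counterexamples leave room for one. Parity is not monotone, and a large unanimity game is constant on almost all coalitions. The question can be read in three ways.

In cooperative game theory, monotonicity is a standing assumption for voting games and capacities. Can such a game draw almost all of its variance from a few patterns of interaction between two groups of players?

In explanation methods, $\gamma$ can be estimated by sampling, whereas the singular values belong to a matrix of exponential size. A converse would show in advance that a small TT surrogate does not exist.

In the analysis of Boolean functions, a monotone function that is almost uncorrelated with linear functions is almost uncorrelated with all functions of bounded degree~\cite{bks}. Our question is the analogue for a cut, with rank in place of degree.

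The answer is positive, and it comes from one inequality for the cubes of the singular values. The contributions are the following.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item A cubic inequality (Theorem~\ref{thm:cubic}). The Schatten $3$-norm of the cross-cut block of a monotone game is controlled by the range and the two one-sided variances. The exponent $3$ cannot be lowered.
\item Entropy and rank (Theorem~\ref{thm:entropy}). Every R\'enyi entropy has a lower bound in terms of $\zeta=(1-\gamma)\Delta/s$. Capturing a fixed share of the variance requires rank $\Omega(\zeta^{-2})$. Katar's unanimity games have $\zeta\to2$, so they lie at the borderline.
\item Sharpness (Theorem~\ref{thm:sharp}). The bounds are optimal up to an additive constant at every order, with a change of regime at $\alpha=3/2$. For $\alpha>1$ both they and~\eqref{eq:katar} are attained, up to constants, by simple games whose variance is bounded away from zero.
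\item Random cuts (Corollary~\ref{cor:random}). When $s$ is comparable to $\Delta$ and $\alpha>1$, the sum of the squared Banzhaf values determines the order of the mean entropy.
\item Nonnegative cut rank (Theorem~\ref{thm:protocol}). A protocol of $d$ bits between the two sides has advantage at most $ds\sqrt{1-\gamma}$ in predicting a monotone game. This gives a stretched exponential lower bound for nonnegative TTs of simple games.
\end{enumerate}

Sections~\ref{sec:related} and~\ref{sec:setup} cover earlier work and notation. Section~\ref{sec:cubic} proves the cubic inequality, Sections~\ref{sec:entropy} and~\ref{sec:random} apply it, and Section~\ref{sec:nonneg} treats nonnegative rank. Sections~\ref{sec:open} and~\ref{sec:discussion} give open problems and a discussion. The extremal games are analysed in the Appendix.

\section{Related work}\label{sec:related}

\subsection{Cut ranks and entropies of games}
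Katar~\cite{katar} shows that the cut rank equals, to within two, the rank of the cross-cut block of dividends or of Fourier coefficients. He concludes from the unanimity games that two-sided entropy bounds must use the spectrum of this block. For monotone games our lower bound uses only $\gamma$ and $s/\Delta$. Florido-Llin\`as et al.~\cite{florido} study states that are compressible in every order, under translation invariance or injectivity. We make neither assumption.

\subsection{Correlation inequalities and noise sensitivity}
Increasing functions are positively correlated~\cite{harris}. This already gives a bound on fourth powers of the singular values, which is not sharp (Remark~\ref{rem:harris}). Talagrand~\cite{talagrand} bounded the Fourier weight of a monotone Boolean function at degree two by its weight at degree one. Benjamini, Kalai and Schramm~\cite{bks} and Keller and Kindler~\cite{keller} extended this to higher degrees and to noise stability. These inequalities concern low degrees, whereas the singular vectors of an unfolding can have any degree. Section~\ref{sec:random} uses a bound of their type, proved by the martingale device of Falik and Samorodnitsky~\cite{falik}.

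\subsection{Communication complexity}
Babai, Frankl and Simon~\cite{bfs} proved a lower bound for set disjointness under a product distribution. Theorem~\ref{thm:protocol} is weaker for that function but applies to every monotone game. Its proof adapts the hybrid argument of O'Donnell, Saks, Schramm and Servedio~\cite{osss} for decision trees. It also uses Newman's variance comparison~\cite{newman} and the idea of eliminating messages by concentration of measure~\cite{brody}.

\subsection{Analytic background}
Our tools come from dyadic harmonic analysis. Parts (i) and (ii) of Lemma~\ref{lem:haar} are standard. Part (iii) is a variant of the differential embedding theorem of Nazarov, Reznikov, Treil and Volberg~\cite[Theorem~2.5]{nrtv}, and we follow their Bellman function method. Lemma~\ref{lem:level} is the stopping argument behind $H^1$--BMO duality~\cite{garsia}, and the last step of the proof is real interpolation. The new point is that monotonicity makes these one-variable estimates available in every row and every column of the same matrix, where they combine through a Schur test.

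\section{Setting and notation}\label{sec:setup}

Fix a cut $[N]=L\sqcup R$ and write a coalition as $(x,y)\in\{0,1\}^L\times\{0,1\}^R$. Expectations refer to the uniform distribution. All games are nonconstant. A game is \emph{monotone} if it is nondecreasing in every coordinate, and \emph{simple} if it is monotone with values in $\{0,1\}$. For a monotone game put
\[
\Delta=v([N])-v(\varnothing),\qquad s^2=\Var v,\qquad s_L^2=\Var(\E_yv),\qquad s_R^2=\Var(\E_xv).
\]
Then $s_L,s_R\le s\le\Delta/2$. With $\hat v$ the Fourier--Walsh coefficients, the \emph{cross-cut block} is
\[
\hat C=\bigl(\hat v(T_L\cup T_R)\bigr)_{\varnothing\ne T_L\subseteq L,\ \varnothing\ne T_R\subseteq R}.
\]
Its squared entries sum to $s^2-s_L^2-s_R^2$. The cross-cut share of~\cite{katar} and our main parameter are
\begin{equation}\label{eq:zeta}
\gamma=1-\frac{s_L^2+s_R^2}{s^2},\qquad \zeta=(1-\gamma)\frac{\Delta}{s}.
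\end{equation}

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\opn A=\sigma_1(A)$, and $\sch Ap=(\sum_k\sigma_k(A)^p)^{1/p}$ for the Schatten norm. The \emph{normalized unfolding} of a function $f(x,y)$ is the matrix $2^{-N/2}(f(x,y))_{x,y}$. The cut rank $\chi$ is the rank of this matrix for $f=v$. Let $\hat V$ be the normalized unfolding of $v-\E v$, so that $\sch{\hat V}2=s$. As in~\cite{katar},
\[
\lambda_k=\frac{\sigma_k(\hat V)}s,\qquad S^{(\alpha)}=\frac1{1-\alpha}\ln\sum_k\lambda_k^{2\alpha},
\]
with the usual limits at $\alpha=0,1,\infty$. The $\varepsilon$-rank $r_\varepsilon$ is the least $r$ with $\sum_{k>r}\lambda_k^2\le\varepsilon$.

We use the Haar basis on each side. Order the coordinates of a cube $\{0,1\}^m$. A \emph{node} $I$ is a subcube obtained by fixing the first $j$ coordinates, where $0\le j<m$. Its children $I^-$ and $I^+$ fix the next coordinate to $0$ and to $1$. Write $|I|$ for the probability of $I$ and $\av f_I$ for the average of $f$ on $I$. The functions $h_I=|I|^{-1/2}(\one_{I^+}-\one_{I^-})$ form an orthonormal basis of the functions of mean zero, with coefficients
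\[
[f]_I=\E[fh_I]=\tfrac12|I|^{1/2}\bigl(\av f_{I^+}-\av f_{I^-}\bigr).
\]
If $f$ is nondecreasing, then every $[f]_I$ is nonnegative. Table~\ref{tab:notation} collects the symbols.

\begin{table}[t]
\centering\small
\caption{Notation.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
symbol & meaning\\
\midrule
$\Delta$, $s$, $s_L$, $s_R$ & range, standard deviation, one-sided standard deviations\\
$\gamma$, $\zeta$ & cross-cut share and rescaled one-sided share, Eq.~\eqref{eq:zeta}\\
$\hat V$, $\hat C$ & normalized unfolding of $v-\E v$, cross-cut Fourier block\\
$\lambda_k$, $S^{(\alpha)}$, $r_\varepsilon$ & Schmidt coefficients, R\'enyi entropy, $\varepsilon$-rank\\
$\av f_I$, $[f]_I$ & average and Haar coefficient at the node $I$\\
$c_\alpha$ & optimal entropy coefficient, Eq.~\eqref{eq:calpha}\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[Haar coefficients of a nonnegative function]\label{lem:haar}
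Let $f\ge0$ on $\{0,1\}^m$ and let $t>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item $\sum_{I:\av f_I\le t}[f]_I^2\le4t\,\E f$.
\item The maximal nodes with $\av f_I>t$ have total probability at most $\E f/t$.
\item $\displaystyle\sum_{I:\av f_I>0}\frac{[f]_I^2}{\av f_I^{1/2}\av{f^2}_I^{1/4}}\le\frac{20}3\,\E f$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any function $G$ on nodes and single points, telescoping gives
\begin{equation}\label{eq:tele}
\sum_I|I|\Bigl(\frac{G(I^+)+G(I^-)}2-G(I)\Bigr)=\E_x G(\{x\})-G(\{0,1\}^m).
\end{equation}
Write $\av f_{I^\pm}=\av f_I\pm\delta_I$. Then $|\delta_I|\le\av f_I$ and $[f]_I^2=|I|\delta_I^2$.

(i) Let $\phi(u)=4tu-u^2$ for $0\le u\le2t$ and $\phi(u)=4t^2$ for $u\ge2t$, and take $G(I)=-\phi(\av f_I)$. Since $\phi$ is concave, every term on the left of~\eqref{eq:tele} is nonnegative. If $\av f_I\le t$, both children have averages in $[0,2t]$, and the term equals $[f]_I^2$. The right side is at most $\phi(\E f)\le4t\,\E f$.

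(ii) These nodes are disjoint, and each satisfies $t|I|\le\E[f\one_I]$.

(iii) Take $G(I)=\av f_I^{3/2}\av{f^2}_I^{-1/4}$, and $G(I)=0$ if $f$ vanishes on $I$. Then $G(\{x\})=f(x)$, so the right side of~\eqref{eq:tele} is at most $\E f$. Fix $I$ with $\av f_I>0$ and put $\xi=\delta_I/\av f_I$. For a uniformly random child $I'$ let $X=\av f_{I'}/\av f_I=1\pm\xi$ and $Y=\av{f^2}_{I'}/\av{f^2}_I$. Let $Z=G(I')/G(I)$. Then $X^{6/5}=Z^{4/5}Y^{1/5}$ and $\E Y=1$, so H\"older's inequality gives
\[
\E Z\ge(\E X^{6/5})^{5/4}\ge\bigl(1+\tfrac3{25}\xi^2\bigr)^{5/4}\ge1+\tfrac3{20}\xi^2 .
\]
The middle step uses $\E X^{6/5}=\sum_{j\ge0}\binom{6/5}{2j}\xi^{2j}$, a series with positive coefficients. The term of $I$ in~\eqref{eq:tele} is therefore at least $\frac3{20}|I|G(I)\xi^2$, which is $3/20$ times the term of $I$ in (iii). Nodes on which $f$ vanishes contribute zero.
\end{proof}

\section{Singular values of the cross-cut block}\label{sec:cubic}

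\begin{theorem}[Cubic inequality]\label{thm:cubic}
For every monotone game and every cut,
\begin{equation}\label{eq:cubic}
\sum_k\sigma_k(\hat C)^3\;\le\;120\sqrt3\;\Delta\,s_Ls_R\;\le\;208\,\Delta\,s_Ls_R .
\end{equation}
\end{theorem}

Both sides are unchanged by adding a constant to $v$ and are homogeneous of degree three. For the proof we may therefore assume $0\le v\le1$ and $\Delta=1$. Let $I$ range over the nodes of $\{0,1\}^L$ and $J$ over those of $\{0,1\}^R$, and put
\[
p_I(y)=[v(\cdot,y)]_I,\qquad q_J(x)=[v(x,\cdot)]_J,\qquad a_I=\E p_I,\qquad b_J=\E q_J .
\]
Monotonicity gives $p_I\ge0$ and $q_J\ge0$, and it is used nowhere else in the proof. By Parseval, $\sum_Ia_I^2=s_L^2$ and $\sum_Jb_J^2=s_R^2$. The matrix
\[
M_{IJ}=\E[v(x,y)h_I(x)h_J(y)]=[p_I]_J=[q_J]_I
\]
has the same singular values as $\hat C$, because the two differ by an orthogonal change of basis on each side.

If $M_{IJ}\ne0$, then $\av{p_I}_J$, $\av{q_J}_I$, $a_I$ and $b_J$ are all positive. In particular $M=0$ when $s_Ls_R=0$, so we assume $s_Ls_R>0$. For the nonzero entries define
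\[
u_{IJ}=\frac{\av{p_I}_J^{1/2}\av{p_I^2}_J^{1/4}}{a_I},\qquad
w_{IJ}=\frac{\av{q_J}_I^{1/2}\av{q_J^2}_I^{1/4}}{b_J}.
\]
Lemma~\ref{lem:haar}(iii), applied to each $p_I$ and to each $q_J$, gives
\begin{equation}\label{eq:weighted}
\sum_{M_{IJ}\ne0}\frac{M_{IJ}^2}{u_{IJ}}\le\frac{20}3s_L^2,\qquad
\sum_{M_{IJ}\ne0}\frac{M_{IJ}^2}{w_{IJ}}\le\frac{20}3s_R^2 .
\end{equation}
So the entries at which one of the two weights is small have a small sum of squares. The next two lemmas show that the other entries form a matrix of small operator norm.

\begin{lemma}[One level of a column]\label{lem:level}
For every $J$ and every $t>0$,
\[
\sum_{I:\ t<\av{q_J}_I\le3t}\av{p_I^2}_J^{1/2}\,|M_{IJ}|\le\sqrt3\,b_J .
\]
The same holds with the two sides of the cut exchanged.
\end{lemma}
\begin{proof}
For every node $K$ of $\{0,1\}^L$ and every $y$, Parseval on $K$ gives
\begin{equation}\label{eq:carleson}
\sum_{I\subseteq K}p_I(y)^2=|K|\,\Var\bigl(v(x,y)\mid x\in K\bigr)\le|K|/4 .
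\end{equation}
Average over $y\in J$ and sum over the maximal nodes $K$ with $\av{q_J}_K>t$. By Lemma~\ref{lem:haar}(ii), the sum of $\av{p_I^2}_J$ over the nodes in the statement is at most $b_J/(4t)$. By Lemma~\ref{lem:haar}(i) for $q_J$ at level $3t$, the sum of $M_{IJ}^2$ over these nodes is at most $12tb_J$. The Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{lemma}[Entries with two large weights]\label{lem:schur}
Let $U,W>0$. Let $B$ keep the nonzero entries of $M$ with $u_{IJ}>U$ and $w_{IJ}>W$, and be zero elsewhere. Then $\opn B\le3\sqrt3/\sqrt{UW}$.
\end{lemma}
\begin{proof}
All sums run over retained entries. For such an entry put
\[
\ell_{IJ}=\frac{\av{p_I}_J}{Ua_I},\quad \ell'_{IJ}=\frac{\av{q_J}_I}{Wb_J},\quad
P_{IJ}=\max\Bigl(\ell_{IJ},\frac1{\ell_{IJ}}\Bigr),\quad Q_{IJ}=\max\Bigl(\ell'_{IJ},\frac1{\ell'_{IJ}}\Bigr).
\]
The number $r=\av{p_I^2}_J^{1/2}/(Ua_I)$ satisfies $r\ge\ell_{IJ}$ by Jensen's inequality, and $r\ell_{IJ}=u_{IJ}^2/U^2>1$. Hence $r\ge P_{IJ}$. For fixed $J$ and an integer $j$, Lemma~\ref{lem:level} with $t=3^jWb_J$ now gives
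\[
\sum_{I:\ 3^j<\ell'_{IJ}\le3^{j+1}}a_IP_{IJ}\,|B_{IJ}|\le\frac{\sqrt3\,b_J}U .
\]
In this range $1/Q_{IJ}$ is at most $3^{-j}$ if $j\ge0$ and at most $3^{j+1}$ if $j<0$. These bounds sum to $3$ over all $j$. With $\omega_{IJ}=a_IP_{IJ}/(b_JQ_{IJ})$ we obtain the first of the inequalities
\[
\sum_I|B_{IJ}|\,\omega_{IJ}\le\frac{3\sqrt3}U,\qquad \sum_J\frac{|B_{IJ}|}{\omega_{IJ}}\le\frac{3\sqrt3}W .
\]
The second follows by exchanging the sides, which replaces $\omega$ by $1/\omega$. For unit vectors $\xi$ and $\eta$,
\[
\Bigl|\sum_{I,J}B_{IJ}\xi_I\eta_J\Bigr|^2\le\Bigl(\sum_{I,J}\frac{|B_{IJ}|}{\omega_{IJ}}\xi_I^2\Bigr)\Bigl(\sum_{I,J}|B_{IJ}|\,\omega_{IJ}\eta_J^2\Bigr)\le\frac{27}{UW}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
For $t>0$ let $B_t$ be the matrix of Lemma~\ref{lem:schur} with $U=ts_R/s_L$ and $W=ts_L/s_R$, and let $A_t=M-B_t$. Then $\sigma_k(M)\le\sigma_k(A_t)+3\sqrt3/t$ for every $k$, so
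\[
\sum_k\Bigl(\sigma_k(M)-\frac{3\sqrt3}t\Bigr)_+^2\le\sum_{I,J}(A_t)_{IJ}^2 .
\]
Integrate against $t^{-2}\,dt$ on $(0,\infty)$. After the substitution $z=1/t$, the left side gives $\sum_k\sigma_k(M)^3/(9\sqrt3)$. A nonzero entry of $M$ belongs to $A_t$ exactly when $t\ge\min(u_{IJ}s_L/s_R,\ w_{IJ}s_R/s_L)$. The right side therefore gives at most
\[
\sum_{M_{IJ}\ne0}M_{IJ}^2\Bigl(\frac{s_R}{s_Lu_{IJ}}+\frac{s_L}{s_Rw_{IJ}}\Bigr)\le\frac{40}3\,s_Ls_R
\]
by~\eqref{eq:weighted}. Multiplying by $9\sqrt3$ proves~\eqref{eq:cubic}.
\end{proof}

\begin{remark}[Comparison with Harris's inequality]\label{rem:harris}
By~\cite{harris}, the kernel $\Gamma(x,x')=\Cov_y(v(x,y),v(x',y))$ takes values in $[0,\Delta^2/4]$, and its mean is $s_R^2$. Hence $\sum_k\sigma_k(\hat C)^4\le\E\Gamma^2\le\Delta^2s_R^2/4$. For $s$ comparable to $\Delta$ this yields a rank of order at least $(1-\gamma)^{-1}$. Theorem~\ref{thm:cubic} yields $(1-\gamma)^{-2}$.
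\end{remark}

\begin{remark}[Scope]
The range enters only through~\eqref{eq:carleson}. So $\Delta$ in~\eqref{eq:cubic} can be replaced by twice the largest standard deviation of $v$ on a subcube. Inequality~\eqref{eq:cubic} also holds when players join independently with arbitrary probabilities, with $\hat C$ taken in the corresponding orthonormal basis. Indeed, a bit with dyadic bias is a monotone function of fair bits, this substitution preserves both sides, and other biases follow by continuity.
\end{remark}

\section{R\'enyi entropies of monotone games}\label{sec:entropy}

Define
\begin{equation}\label{eq:calpha}
c_\alpha=2\quad(0\le\alpha\le\tfrac32),\qquad c_\alpha=\frac{2\alpha}{3(\alpha-1)}\quad(\tfrac32\le\alpha<\infty),\qquad c_\infty=\frac23 .
\end{equation}

\begin{theorem}[Interaction forces entanglement]\label{thm:entropy}
For every monotone game and every cut, $\sum_k\lambda_k^3\le172\,\zeta$. Consequently:
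\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item $S^{(\alpha)}\ge c_\alpha\ln\dfrac1{172\,\zeta}$ for every $\alpha\in[0,\infty]$.
\item $r_\varepsilon\ge(1-\varepsilon)^3(172\,\zeta)^{-2}$ for every $\varepsilon\in[0,1)$, and $\chi\ge(172\,\zeta)^{-2}-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the Fourier basis, $\hat V$ is the sum of the block $\hat C$ and a matrix supported on the first row and column. The corner entry is zero, so the latter matrix has singular values $s_L$ and $s_R$. Put $D=\Delta(s_L^2+s_R^2)/2=\zeta s^3/2$. Then $s_L^3+s_R^3\le D$, and $\sch{\hat C}3^3\le216D$ by Theorem~\ref{thm:cubic}. The triangle inequality gives $\sch{\hat V}3^3\le(1+6)^3D\le172\,\zeta s^3$.

(i) We have $S^{(3/2)}=-2\ln\sum_k\lambda_k^3$, and $S^{(\alpha)}$ is nonincreasing in $\alpha$. This covers $\alpha\le3/2$. For larger $\alpha$ use $\sum_k\lambda_k^{2\alpha}\le(\sum_k\lambda_k^3)^{2\alpha/3}$, and pass to the limit for $\alpha=\infty$.

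(ii) H\"older's inequality gives $\sum_{k\le r}\lambda_k^2\le r^{1/3}(172\,\zeta)^{2/3}$, which bounds $r_\varepsilon$. Subtracting the mean changes the rank by at most one, so $\chi\ge r_0-1$.
\end{proof}

\begin{remark}[Unanimity games]
A unanimity game with $\ell$ required players on each side has $1-\gamma=2/(2^\ell+1)$ and $s^2=4^{-\ell}(1-4^{-\ell})$, so $\zeta\to2$. By Theorem~\ref{thm:entropy}, every family of monotone games with bounded entropy satisfies $s/\Delta=O(1-\gamma)$. The counterexample of~\cite{katar} thus has, up to a constant factor, the largest ratio $s/\Delta$ that a monotone counterexample can have.
\end{remark}

\begin{theorem}[Sharpness]\label{thm:sharp}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item For every $n\ge1$ there are a simple game and a cut with $3\le(n+1)^{3/2}\zeta\le5$ and
\[
S^{(\alpha)}\le c_\alpha\ln\frac5\zeta\qquad\text{for all }\alpha\in[0,\infty].
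\]
Moreover, the constant in~\eqref{eq:cubic} cannot be less than $1$, and no bound $\sch{\hat C}p^3=O(\Delta s_Ls_R)$ holds with $p<3$.
\item There are simple games with $s\ge1/3$ and $\gamma\to1$ such that $S^{(\alpha)}=c_\alpha\ln\frac1{1-\gamma}+O_\alpha(1)$ for every $\alpha\in(1,\infty]$.
\item For every $\alpha\in(1,\infty]$ there are simple games with $s\ge1/3$ and $\gamma\to1$ such that $S^{(\alpha)}=\frac\alpha{\alpha-1}\ln\frac1{1-\gamma}+o(1)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:proofs}. By part (i), the infimum of $S^{(\alpha)}$ over monotone games with $\zeta\le z$ is $c_\alpha\ln(1/z)+O(1)$, uniformly in $\alpha$ and in $0<z\le1$. For monotone games with $s/\Delta$ bounded below, Theorem~\ref{thm:entropy} and~\eqref{eq:katar} give
\[
\frac43\ln\frac1{1-\gamma}-O(1)\;\le\;S^{(2)}\;\le\;2\ln\frac1{1-\gamma}+\ln2 .
\]
By parts (ii) and (iii), neither coefficient can be improved.

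\section{Banzhaf values and random cuts}\label{sec:random}

The Banzhaf value $\beta_i$ is the mean marginal contribution of player $i$. The \emph{additive share} $\pi=\sum_i\beta_i^2/(4s^2)$ is the share of the variance explained by the best additive approximation. In a \emph{random cut} each player joins $L$ independently with probability $1/2$. A cut with an empty side has $\gamma=0$ and entropy zero, and Theorem~\ref{thm:entropy} holds for it trivially.

\begin{corollary}[Entropy across a random cut]\label{cor:random}
For every monotone game and every $\alpha\in(1,\infty]$,
\[
\frac{c_\alpha}3\ln\frac1\pi-c_\alpha\ln\frac{172\,\Delta}s\;\le\;\E_LS^{(\alpha)}\;\le\;\frac\alpha{\alpha-1}\ln\frac1\pi+\ln2 .
\]
With probability at least $1/2$, a uniformly random order of the players has a prefix cut with $r_\varepsilon\ge(1-\varepsilon)^3\bigl(s/(344\,\Delta)\bigr)^2\pi^{-2/3}$.
\end{corollary}
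\begin{proof}
Singletons never cross a cut, so $1-\gamma\ge\pi$, and~\eqref{eq:katar} gives the upper bound. For the lower bound write the martingale expansion
\[
v(z)-\E v=\sum_i(2z_i-1)\,g_i(z_1,\dots,z_{i-1}),\qquad z\in\{0,1\}^N .
\]
Here $g_i\ge0$, $\E g_i=\beta_i/2$ and $\sum_i\E g_i^2=s^2$. The hypercontractive inequality~\cite[Chapter~9]{odonnell} states that $\sum_T2^{-|T|}\hat g(T)^2\le(\E|g|^{3/2})^{4/3}$ for every real function $g$ on a cube. A nonempty set $T$ lies on one side of the cut with probability $2^{1-|T|}$. Grouping the sets by their largest element and using H\"older's inequality twice, we get
\[
s^2\,\E_L(1-\gamma)=\sum_i\sum_T2^{-|T|}\hat g_i(T)^2\le\sum_i(\E g_i)^{2/3}(\E g_i^2)^{2/3}\le\pi^{1/3}s^2 .
\]
Theorem~\ref{thm:entropy}(i) and Jensen's inequality give the lower bound. By Markov's inequality, $1-\gamma\le2\pi^{1/3}$ with probability at least $1/2$. A random cut is a prefix, of independent binomial length, of a random order. Theorem~\ref{thm:entropy}(ii) now gives the last claim.
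\end{proof}

\section{Nonnegative cut rank}\label{sec:nonneg}

A TT with nonnegative cores has bond dimension at least the nonnegative rank $\chi_+$ of the unfolding. We bound $\chi_+$ through communication. In a \emph{protocol of $d$ bits}, each of $d$ steps reveals one bit. The earlier bits determine which side reveals it and which function of that side's input it is. We write $\Pi_t$ for the first $t$ bits.

\begin{theorem}[Protocols]\label{thm:protocol}
For every monotone game and every protocol of $d$ bits,
\[
\E\bigl|\E[v\mid\Pi_d]-\E v\bigr|\le d\max(s_L,s_R)\le d\,s\sqrt{1-\gamma}.
\]
Consequently every simple game satisfies $\chi_+\ge\frac12\exp\bigl(c\,s^{1/2}(1-\gamma)^{-1/4}\bigr)$, where $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $\rho(x,x')=\E_y|v(x,y)-v(x',y)|$ and $m=\E_yv$. For $x\le x'$ we have $\rho(x,x')=m(x')-m(x)$. If $F$ is $1$-Lipschitz for the pseudometric $\rho$, then $m+F$ and $m-F$ are nondecreasing. Hence $|[F]_I|\le[m]_I$ for all $I$, and $\Var F\le s_L^2$.

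Let $X$ be uniform on $\{0,1\}^L$ and let $Z$ be a bit, possibly dependent on $X$. Let $W_e$ be the least expected $\rho$-distance in a coupling of the law of $X$ given $Z=e$ with the uniform law. Kantorovich--Rubinstein duality gives
\[
\Pr[Z=e]\,W_e=\sup_{F\ 1\text{-Lipschitz}}\Cov\bigl(F(X),\one[Z=e]\bigr)\le s_L/2 .
\]
So from $(X,Z)$ and fresh randomness we can produce a uniform $X'$ that is independent of $Z$ and has $\E\rho(X,X')\le s_L$.

Start with $(X_0,Y_0)=(x,y)$. We construct $(X_t,Y_t)$ so that, given $\Pi_t$, both are uniform and $(x,X_t)$ is independent of $(y,Y_t)$. Condition on $\Pi_t$ and suppose that the left side reveals the next bit $Z$. Apply the preceding paragraph to $(X_t,Z)$ to obtain $X_{t+1}$, and put $Y_{t+1}=Y_t$. The tuple $(x,X_t,Z,X_{t+1})$ is independent of $(y,Y_t)$, so the required properties hold given $\Pi_{t+1}$. Since $Y_t$ is uniform, the same independence gives
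\[
\E\bigl[\,|v(X_{t+1},Y_{t+1})-v(X_t,Y_t)|\bigm|\Pi_t\bigr]=\E[\rho(X_t,X_{t+1})\mid\Pi_t]\le s_L .
\]
A step of the right side costs at most $s_R$ in the same way. At the end $\E[v(X_d,Y_d)\mid\Pi_d]=\E v$, and summing the costs proves the first claim.

If $v$ is simple and the protocol determines it, the left side equals $2s^2$, so $d\ge2s/\sqrt{1-\gamma}$. Every nonzero $0/1$ matrix of nonnegative rank $\chi_+$ is determined by a protocol of $O(\ln^2(2\chi_+))$ bits~\cite{lovasz}. This gives the second claim.
\end{proof}

\section{Open problems}\label{sec:open}

\begin{problem}[Best constant]
The best constant in~\eqref{eq:cubic} lies between $1$ and $120\sqrt3$. Is it $1$?
\end{problem}

\begin{problem}[Exact rank at constant variance]\label{prob:rank}
The games of Theorem~\ref{thm:sharp}(i) have small variance. If $s/\Delta$ is bounded below, must $\ln\chi$ grow at least as a power of $1/(1-\gamma)$? For simple games this would follow from Theorem~\ref{thm:protocol} and the log-rank conjecture.
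\end{problem}

\begin{problem}[Communication exponent]
Does every simple game with $s\ge1/3$ need $\Omega(1/(1-\gamma))$ bits, even when a small constant error is allowed on uniform inputs?
\end{problem}

\section{Discussion}\label{sec:discussion}

\subsection{Interaction mass and interaction patterns}
In a general game, the amount of interaction across a cut and the number of independent patterns that carry it are different quantities. Monotonicity ties them together, because a cross-cut pattern has to be paid for by one-sided variance. Theorem~\ref{thm:cubic} shows that the price is the cube of its strength. The same budget can be spent on one strong pattern or on many weak ones. The first choice determines the least entropy for $\alpha>3/2$, and the second determines it for $\alpha<3/2$.

\subsection{Player order}
For a monotone game with $s$ comparable to $\Delta$, a small TT surrogate in a random order requires that the additive approximation already explain a constant share of the variance (Corollary~\ref{cor:random}). Otherwise the order has to be chosen so that every prefix cut keeps $\gamma$ away from one.

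\subsection{Limitations}
The constants are not optimized, and Theorem~\ref{thm:entropy} is informative only for $\zeta<1/172$. Value functions of language models need not be monotone, so the results do not apply directly to the measurements of~\cite{katar}. Sharpness in terms of $\zeta$ holds at every order. Under the further condition that $s/\Delta$ is bounded below, we prove sharpness only for $\alpha>1$ (see Problem~\ref{prob:rank}). We do not claim that the exponents in Corollary~\ref{cor:random} and Theorem~\ref{thm:protocol} are optimal.

\appendix
\section{Proofs}\label{app:proofs}

The constructions are variants of the tribes function~\cite{benor}. Each side is divided into disjoint groups. We write $X_i$ for the indicator that the $i$th left group is complete, meaning that all its players are present, and $Y_j$ for the same indicator on the right. These indicators are independent, and a group of $\ell$ players is complete with probability $2^{-\ell}$.

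\subsection{Theorem~\ref{thm:sharp}(i)}

Let $A$ be the direct sum of the $n\times n$ matrix of ones and the identity matrix of order $n^3$. Its nonzero singular values are $n$, once, and $1$, a further $n^3$ times. Its row sums $d_i$ satisfy $\sum_id_i^2=2n^3$. Take $n+n^3$ groups of size $\ell$ on each side and put $\theta=2^{-\ell}$. Let $v=0$ if some side has no complete group. Let $v=A_{ij}$ if the only complete groups are $i$ on the left and $j$ on the right. Let $v=1$ otherwise. This game is simple.

Fix $n$ and let $\theta\to0$, with implied constants depending on $n$. The function $v-\sum_{i,j}A_{ij}X_iY_j$ is bounded and vanishes unless at least three groups are complete. Its $L^2$ norm is therefore $O(\theta^{3/2})$. Since $\E v=O(\theta^2)$,
\[
v-\E v=\sum_{i,j}A_{ij}(X_i-\theta)(Y_j-\theta)+O(\theta^{3/2})\quad\text{in }L^2 .
\]
The functions $X_i-\theta$ are orthogonal, with mean zero and squared norm $\theta(1-\theta)$, and the same holds for the $Y_j-\theta$. Hence the singular values of both $\hat V/\theta$ and $\hat C/\theta$ converge in $\ell^2$ to those of $A$. In particular $s^2/\theta^2\to n^2(n+1)$ and $\lambda_1^2\to1/(n+1)$.

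The average $\E_yv$ is zero if no left group is complete. It is $\theta d_i+O(\theta^2)$ if only group $i$ is complete. In the remaining event, of probability $O(\theta^2)$, it is $O(\theta)$. Thus $s_L^2/\theta^3\to2n^3$, and $s_R=s_L$ by symmetry. It follows that
\[
\zeta=\frac{s_L^2+s_R^2}{s^3}\longrightarrow\frac4{(n+1)^{3/2}},\qquad\frac{\zeta}{\lambda_1^3}\longrightarrow4 .
\]
Choose $\ell$ so large that $3\le(n+1)^{3/2}\zeta\le5$ and $\zeta\le5\lambda_1^3$. The matrix $\hat V$ has at most $n^3+n+2\le(n+1)^3$ distinct rows. So $S^{(\alpha)}\le3\ln(n+1)\le2\ln(5/\zeta)$ for every $\alpha$. For $\alpha\ge3/2$, keeping only $\lambda_1$ gives $S^{(\alpha)}\le\frac{\alpha}{\alpha-1}\ln\lambda_1^{-2}\le c_\alpha\ln(5/\zeta)$.

Finally, $\sch{\hat C}3^3/(s_Ls_R)\to(n^3+n^3)/(2n^3)=1$. For $p<3$ the lower limit of $\sch{\hat C}p^3/(s_Ls_R)$ is at least $n^{9/p}/(2n^3)$, which is unbounded in $n$.

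\subsection{Theorem~\ref{thm:sharp}(ii)}

Let $n=2^\ell\to\infty$. On each side take a group $0$ of size $\ell$ and groups $1,\dots,n^6$ of size $3\ell$. They are complete with probabilities $\theta_0=1/n$ and $\theta_j=n^{-3}$. Put
\[
F=\prod_{j=0}^{n^6}(1-X_jY_j),\qquad v=1-F .
\]
Then $\mu=\E F=\prod_j(1-\theta_j^2)\to1/e$ and $s^2=\mu(1-\mu)$, so $s\ge1/3$ for large $n$. From $\E_yF=\prod_j(1-\theta_jX_j)$ and $\sum_j\theta_j^3=2n^{-3}$ we get
\begin{equation}\label{eq:tribes}
s_L^2=s_R^2=\mu^2\Bigl[\prod_j\Bigl(1+\frac{\theta_j^3(1-\theta_j)}{(1-\theta_j^2)^2}\Bigr)-1\Bigr]=\frac{2+o(1)}{e^2n^3}.
\end{equation}
Hence $\ln\frac1{1-\gamma}=3\ln n+O(1)$.

The normalized unfolding of $F$ is a Kronecker product. The nonzero singular values of its $j$th factor are those of
\[
\begin{pmatrix}1-\theta_j&\sqrt{\theta_j(1-\theta_j)}\\ \sqrt{\theta_j(1-\theta_j)}&0\end{pmatrix}.
\]
Their product is $\theta_j(1-\theta_j)$ and the larger is at most one, so the ratio of the smaller to the larger is at least $\theta_j/2$. The largest singular value of the whole product is at least $\mu$. Its second is therefore at least $\mu/(2n)$, and its $(n^6+1)$st is at least $\mu/(2n^3)$. Subtracting the mean is a perturbation of rank one, and $s\le1/2$. So $\lambda_1\ge\mu/n$ and $\lambda_{n^6}\ge\mu/n^3$. For $1<\alpha<\infty$ this gives
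\[
\sum_k\lambda_k^{2\alpha}\ge\mu^{2\alpha}\max\bigl(n^{-2\alpha},\,n^{6-6\alpha}\bigr),
\]
and hence $S^{(\alpha)}\le3c_\alpha\ln n+O_\alpha(1)$. For $\alpha=\infty$ the bound on $\lambda_1$ gives the same. Theorem~\ref{thm:entropy}(i) supplies the matching lower bound.

\subsection{Theorem~\ref{thm:sharp}(iii)}

Let $F'$ be the product above without the factor $j=0$, and let $\mu'=\E F'\to1/e$. The computation in~\eqref{eq:tribes} shows that $1-F'$ has $\zeta\to0$. By Theorem~\ref{thm:entropy}, the normalized unfolding of $F'-\mu'$ tends to zero in operator norm. Add one left group of fixed size, complete with probability $\delta$, with indicator $X_0$. For $v=1-(1-X_0)F'$,
\[
v-\E v=\mu'(X_0-\delta)-(1-X_0)(F'-\mu').
\]
The normalized unfolding of the second term has operator norm $o(1)$ and Schatten $2$-norm at most one. Since $\alpha>1$, its Schatten $2\alpha$-norm is $o(1)$. The first term depends only on $x$ and has rank one, with singular value tending to $\tau=\sqrt{\delta(1-\delta)}/e$. Hence $\sch{\hat V}{2\alpha}\to\tau$. The numbers $s_L$ and $s_R$ are the lengths of the images of the constant unit vectors under $\hat V$ and $\hat V^\top$, so $s_L\to\tau$ and $s_R\to0$. Therefore
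\[
S^{(\alpha)}-\frac\alpha{\alpha-1}\ln\frac1{1-\gamma}=\frac\alpha{\alpha-1}\ln\frac{s_L^2+s_R^2}{\sch{\hat V}{2\alpha}^2}\longrightarrow0 .
\]
Now let $\delta\to0$, choosing $n$ large enough for each $\delta$. Then $\E v\to1-1/e$, so $s\ge1/3$ eventually, and $\gamma\to1$.

\end{document}
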